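\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newcommand{\ball}{\mathcal B}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Security Limits of Self-Calibrating\\ Centroid Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known poisoning guarantees for online centroid anomaly detection let the center learn and keep the radius fixed. Yet the radius is also estimated from data, as the distance quantile that yields a prescribed false positive rate $\alpha$. We show that the guarantees fail when this estimate is kept up to date, even if the attacker may inject only points that the detector accepts. For an infinite horizon, the displacement after $i$ injections rises from logarithmic to order $i^{1-2\alpha}$. For an attacker who controls a fraction $\nu$ of the traffic, we determine the critical ratio exactly: it is $2\alpha$ on the line and $\alpha$ in every higher dimension. Below this ratio the detector is secure. Above it, an attack that never observes the detector inflates the acceptance region without bound while keeping the innocuous data inside. In dimension at least two, the optimal exponential rate of inflation is $(\nu-\alpha)^2/\nu$ up to absolute constants, and it is asymptotic to $\nu$ as $\alpha/\nu\to0$. In that regime, $(1+o(1))\,n\ln D$ injections are necessary and sufficient to make an average-out learner with window size $n$ accept a point at a large distance $D$.
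\end{abstract}

\section{Introduction}

An anomaly detector that is retrained on live traffic can be manipulated by anyone who contributes to that traffic. The usual safeguard is to exclude flagged points from training, which forces an attacker to proceed in small steps. A security analysis must establish how far such steps can lead.

The best understood case is centroid anomaly detection, which accepts a point if it lies within a radius $r$ of the mean of the training data. \citet{NelJos06} showed that the effort needed to displace the mean is exponential in the displacement if the learner never forgets; see also \citet{Bar06}. \citet{KloLas} showed that a finite window reduces the effort to linear, and that constraints on the attacker restore security. In particular, an attacker who supplies a fraction $\nu$ of the traffic achieves an expected displacement of at most $\nu/(1-\nu)$ radii, however long he persists. They proved a similar bound for a learner that monitors its false positive rate.

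All of these results treat $r$ as a constant. In the experiments of Kloft and Laskov, $r$ is chosen so that a fraction $\alpha=0.001$ of the training data falls outside the ball. The non-stationarity that motivates updating the center is an equally good reason to repeat this calibration. Doing so looks harmless: as long as the center stays in place, adding accepted points cannot raise a quantile of the distances.

The main contribution of this paper is to determine how far the guarantees extend to such a learner. The two updates combine into a \emph{ratchet}. The attacker leaves slightly more than a fraction $\alpha$ of the training weight near the boundary of the ball and then pushes the center away from it. Calibration forces the radius to grow, and the larger radius permits a stronger push. Table~\ref{tab} shows the consequences. We also prove bounds on all attacks, which show that the ratchet needs the least possible bandwidth. In dimension $d\ge2$ its speed is optimal up to an absolute constant for every $\nu$.

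\begin{table}[h]
\centering\small
\begin{tabular}{lll}
 & fixed radius & recalibrated radius\\ \hline
full control, infinite horizon & at most $\ln(1+i/n)$ & at least $\frac14(1+i/n)^{1-2\alpha}-\frac12$\\[2pt]
traffic fraction $\nu<1$, $d\ge2$ & at most $\nu/(1-\nu)$ & bounded if $\nu<\alpha$, unbounded if $\nu>\alpha$\\[2pt]
traffic fraction $\nu<1$, $d=1$ & at most $\nu/(1-\nu)$ & bounded if $\nu<2\alpha$, unbounded if $\nu>2\alpha$
\end{tabular}
\caption{Attainable displacement in units of the initial radius, where $i$ is the number of steps and $n$ the initial number of training points. The fixed-radius bounds are those of \citet{KloLas}.}
\label{tab}
\end{table}

The closest work on adaptive thresholds keeps the anomaly score fixed. \citet{Omb26} inflates a quantile threshold with events that are flagged but nevertheless enter the calibration set. That attack exploits the classical breakdown point $\alpha$ of a quantile, and it is impossible if flagged points are discarded. Calibrating a fixed score on unflagged points instead makes the threshold contract \citep{NonAlerts}. Our results concern a score and a threshold that are learned together. In this case, discarding flagged attack points doubles the tolerable traffic fraction on the line and does not increase it at all in the plane.

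We follow the four steps of security analysis used by Kloft and Laskov: formalize the learner and the attacker, specify the constraints, construct an attack, and bound the attacker's gain. Section~\ref{sec:model} gives the model and states the main theorem. Section~\ref{sec:full} treats full control of the traffic. Section~\ref{sec:limited} constructs the attack under limited bandwidth, and Section~\ref{sec:bounds} bounds all attacks. Section~\ref{sec:ext} considers false positive protection and a sliding window. The two longer proofs are in the Appendix. In the taxonomy of \citet{Bar06}, all attacks considered here are causative integrity attacks.

\section{Learning and Attack Models}\label{sec:model}

\subsection{Centroid Anomaly Detection with a Recalibrated Radius}

The data lie in a separable real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and $\ball(c,r)$ denotes a closed ball. Throughout, $0<\alpha\le1/8$ and $n\ge2$.

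The training data after step $i$ form a probability measure $\mu_i$ with mean $c_i$. The initial measure $\mu_0$ is supported in $\ball(0,1)$ and has mean $c_0=0$. A new point $x_i$ is learned by
\[
\mu_i=(1-\eta_i)\mu_{i-1}+\eta_i\delta_{x_i},\qquad c_i=c_{i-1}+\eta_i(x_i-c_{i-1}).
\]
The choice $\eta_i=1/(n+i)$ gives the \emph{infinite horizon} learner, and $\eta_i=1/n$ gives the \emph{average-out} learner. Our results apply to both unless stated otherwise.

The detector accepts the points of $\ball(c_i,r_i)$, where
\begin{equation}\label{eq:radius}
r_i=\min\bigl\{r\ge1:\ \mu_i\{x:\nm{x-c_i}>r\}\le\alpha\bigr\}.
\end{equation}
Thus it keeps the initial radius whenever this flags at most a fraction $\alpha$ of its training data, and otherwise enlarges it as little as possible. For $\rho\ge1$,
\begin{equation}\label{eq:quantile}
r_i>\rho\quad\Longleftrightarrow\quad \mu_i\{x:\nm{x-c_i}>\rho\}>\alpha .
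\end{equation}
The implication from right to left holds for every $\rho$.

To treat both learners together, we measure time by $\tau_i=-\sum_{j\le i}\ln(1-\eta_j)$. This equals $\ln(1+i/n)$ for the infinite horizon and $(1+O(1/n))\,i/n$ for the average-out rule. Each step lasts at most $2/n$. The weight of $x_j$ in $\mu_i$ is
\begin{equation}\label{eq:weights}
w_{ij}=\eta_j\prod_{k=j+1}^i(1-\eta_k)=\int_{\tau_{j-1}}^{\tau_j}e^{s-\tau_i}\,ds,
\qquad\text{and}\qquad \sum_{j\le i}w_{ij}^2\le\eta_i\le\frac1n .
\end{equation}

\subsection{Poisoning Attack}

We use the limited bandwidth model of \citet[Section~5]{KloLas}, with $r_i$ in place of the constant radius.

\begin{axiom}\label{ax}
The variables $B_1,B_2,\dots$ are independent Bernoulli variables with parameter $\nu\in(0,1]$. The innocuous points $\epsilon_1,\epsilon_2,\dots$ are i.i.d., independent of the $B_i$, and satisfy $E\epsilon_i=0$ and $\nm{\epsilon_i}\le1$. If $B_i=0$, then $x_i=\epsilon_i$. If $B_i=1$, the attacker chooses $x_i\in\ball(c_{i-1},r_{i-1})$.
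\end{axiom}

In this model innocuous points are always learned. Section~\ref{sec:fp} shows that the attack also works against a learner that filters them.

We write ``with high probability'' for a probability that tends to $1$ as $n\to\infty$ with all other parameters fixed. The farthest accepted point has norm $\nm{c_i}+r_i$, which leads to the following measure of the attacker's gain.

\begin{definition}[Inflation rate]
A rate $\gamma\ge0$ is \emph{attainable} if there is a constant $K$ such that, for every $T$, the attacker can ensure with high probability that $\nm{c_i}+r_i\ge e^{\gamma\tau_i}/K$ for all $i$ with $\tau_i\le T$. The \emph{inflation rate} $\Gamma$ is the supremum of the attainable rates.
\end{definition}

\begin{theorem}[Main theorem]\label{th:main}
The following hold for every innocuous distribution and all initial data.
\begin{enumerate}
\item[(a)] If $d\ge2$, then
\[
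\frac1{102}\,\frac{(\nu-\alpha)_+^2}{\nu}\ \le\ \Gamma\ \le\ 150\,\frac{(\nu-\alpha)_+^2}{\nu}.
\]
\item[(b)] If $d=1$, then $\Gamma=0$ for $\nu<2\alpha$ and $\Gamma>0$ for $\nu>2\alpha$.
\item[(c)] In every dimension, $\nu\bigl(1-8(\alpha/\nu)^{1/3}\bigr)\le\Gamma\le\nu$.
\end{enumerate}
\end{theorem}

The lower bounds are Corollary~\ref{cor:rates}. The upper bounds follow from Theorems~\ref{th:safe} and~\ref{th:upper}.

\section{Attack Effectiveness under Full Control}\label{sec:full}

We begin with a deterministic bound that holds for every $\nu$.

\begin{lemma}\label{lem:apriori}
Under any attack, $r_i\le e^{\tau_i}$ and $\nm{c_i}\le e^{\tau_i}-1$.
\end{lemma}

\begin{proof}
Let $U_0=1$ and $U_i=U_{i-1}+\nm{c_i-c_{i-1}}$. The balls $\ball(c_i,U_i)$ are nested and contain the unit ball. If $\ball(c_{i-1},U_{i-1})$ contains the support of $\mu_{i-1}$, then $r_{i-1}\le U_{i-1}$, so it also contains $x_i$. By induction this holds for all $i$. Hence $U_i\le(1+\eta_i)U_{i-1}\le U_{i-1}/(1-\eta_i)$, and $U_i\le e^{\tau_i}$. Finally, $\nm{c_i}\le U_i-1$.
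\end{proof}

For the infinite horizon, a simple ratchet nearly attains this bound.

\begin{theorem}\label{th:full}
Consider the infinite horizon learner with $\nu=1$ and $n\ge30$. Every attack satisfies $\nm{c_i}\le i/n$. For every unit vector $a$ there is an attack with
\[
c_i\cdot a\ \ge\ \frac14\Bigl(1+\frac in\Bigr)^{1-2\alpha}-\frac12\qquad\text{for all } i .
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:apriori}. We first describe the attack and then bound its progress.

(a) Call $-a/2$ the \emph{anchor}. Let $k=\lfloor\alpha n/(1-2\alpha)\rfloor+1$ and $N_0=n+2k$. Then $k=\lfloor\alpha N_0\rfloor+1$ and $N_0+1\le3n/2$. The attacker first sends $-a/2$ and $a/2$ alternately, $k$ times each. Meanwhile $\nm{c_i}\le1/(2n)$, so these points are accepted. The claimed bound holds during this phase because its right-hand side is at most $-1/8$. At the end of the phase the center is $0$.

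For $N>N_0$ put $\chi_N=\lfloor\alpha N\rfloor-\lfloor\alpha(N-1)\rfloor\in\{0,1\}$. As the $N$-th training point, the attacker sends the anchor if $\chi_N=1$, and otherwise its reflection in the current center. The first $N$ points then include at least $\lfloor\alpha N\rfloor+1>\alpha N$ copies of the anchor. By \eqref{eq:quantile}, the radius is at least the distance from the center to the anchor. So the next point is accepted in either case.

(b) With $N$ training points, write the center as $(g_N-\frac12)a$. Then $g_{N_0}=1/2$ and $g_N=g_{N-1}\bigl(1+(1-2\chi_N)/N\bigr)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\ln(2g_N)\ \ge\sum_{M=N_0+1}^N\Bigl(\frac{1-2\alpha}{M}-\frac{2(\chi_M-\alpha)}{M}-\frac1{M^2}\Bigr)
\ \ge\ (1-2\alpha)\ln\frac{N+1}{N_0+1}-\frac3{N_0}.
\]
The last step uses summation by parts and the fact that all partial sums of $\chi_M-\alpha$ lie in $(-1,1)$. Thus $g_N\ge\frac13e^{-1/10}(N/n)^{1-2\alpha}\ge\frac14(N/n)^{1-2\alpha}$. Set $N=n+i$.
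\end{proof}

A large displacement $D$ therefore costs $O(nD^{1/(1-2\alpha)})$ points. With a fixed radius it costs at least $n(e^D-1)$.

\section{Poisoning Attack with Limited Bandwidth}\label{sec:limited}

When $\nu$ is small, the innocuous traffic holds the center within about $\nu r$ of the origin, so pushing in one direction soon stalls. The attacker must move the center back and forth and gain radius on every stroke.

Anchors have a cost, because they pull the center toward themselves. If they lie directly behind the center, they use a share $\alpha$ of the traffic and a further share $\alpha$ is needed to cancel their pull. In the plane they can be placed in pairs almost at right angles to the motion, where their pulls nearly cancel. This explains the two critical ratios.

Put $\kappa=(1-\nu)/\nu$, so that $\nu(1+\kappa)=1$. Both the attack and the upper bound measure progress by the potential $r^2+\kappa\nm c^2$. Its second term compensates exactly for the pull of the innocuous traffic.

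\subsection{The Ratchet Attack}\label{sec:plan}

Fix a unit vector $a$ and parameters $\beta\in(\alpha,\nu)$ and $\delta\in(0,\frac12)$. The share of the traffic spent on anchors will be $\beta$. There are two variants:
\begin{itemize}
\item \emph{planar}, for $d\ge2$: choose $0<\lambda=\Lambda\le1-2\delta$ and a unit vector $a^\perp$ orthogonal to $a$;
\item \emph{collinear}, for any $d$: put $\lambda=1-2\delta$ and $\Lambda=1+2\delta$.
\end{itemize}
The parameters are \emph{admissible} if
\[
\sigma:=(\nu-\beta)(1-2\delta)-\beta\Lambda>0 .
\]
The attack follows a deterministic plan, consisting of a center $z(t)a$ and a radius $\rho(t)$.

\paragraph{Rounds.}
Let $b\in(0,1)$ be the radius of a ball about the origin that is to remain accepted. Choose $R_0\in(b,1)$ and $h>\ln\frac{\beta}{\beta-\alpha}$, and put $L=h+\delta\nu/\sigma$. Starting from $t_0=0$, define
\begin{gather*}
\delta_k=\min\bigl\{\delta,\tfrac12(1-b/R_k)\bigr\},\qquad t_{k+1}=t_k+h+\delta_k\nu/\sigma,\\
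R_{k+1}^2=R_k^2\bigl(1-\zeta(t_{k+1}-t_k)+2\lambda\delta_k\nu\bigr),
\end{gather*}
where $\zeta>0$ satisfies $\zeta L\le\lambda\delta_0\nu/2$. By induction, $\delta_k$ is nondecreasing and $R_{k+1}^2\ge R_k^2(1+\lambda\delta_0\nu)$. Hence $R_k\to\infty$, and $\delta_k=\delta$ for all large $k$.

Round $k$ is the interval $[t_k,t_{k+1})$. It begins with a \emph{loading phase} of length $h$, during which $z$ is constant. The rest is a \emph{stroke}, during which $z'=(-1)^k\sigma R_k$. We start from $z(0)=0$. The strokes alternate in direction and have increasing lengths $\delta_k\nu R_k$, so $|z|\le\delta_k\nu R_k$ throughout round $k$.

In round $k$, define the planned potential and radius by
\[
\Phi(t)=R_k^2\bigl(1-\zeta(t-t_k)\bigr)+2\lambda R_k\,|z(t)-z(t_k)|,\qquad \rho(t)^2=\Phi(t)-\kappa z(t)^2 .
\]
Both are continuous across rounds. The small loss governed by $\zeta$ provides a margin against random fluctuations. From $\zeta L\le\delta_k/2$ and $\kappa z^2\le\nu(1-\nu)\delta_k^2R_k^2\le\delta_k^2R_k^2/4$ we obtain
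\begin{equation}\label{eq:planbounds}
|z|\le\delta_kR_k,\qquad \kappa|z|\le\delta_kR_k,\qquad (1-\delta_k)R_k\le\rho\le(1+\delta_k)R_k .
\end{equation}

\paragraph{Attack points.}
At a time $t$ in round $k$, an \emph{anchor} is a point $za+v$ with
\begin{equation}\label{eq:anchor}
\nm v=\rho,\qquad v\cdot a=\kappa z-(-1)^k l,\qquad \lambda R_k\le l\le\Lambda R_k .
\end{equation}
In the planar variant we take $l=\lambda R_k$. Then $|v\cdot a|\le(1-\delta)R_k\le\rho$, and we complete $v$ to length $\rho$ by a multiple of $a^\perp$ with a uniformly random sign. In the collinear variant we take $v=-(-1)^k\rho a$. Then $l=\rho+(-1)^k\kappa z$, which lies in the required range by \eqref{eq:planbounds}.

The \emph{pusher} is the point
\begin{equation}\label{eq:pusher}
\bigl(z+\kappa z+(-1)^kp\bigr)a,\qquad p=\frac{|z'|+\beta l}{\nu-\beta},
\end{equation}
where $z'$ is the right derivative. The definition of $\sigma$ gives $p\le(1-2\delta)R_k$. So the pusher, like the anchors, lies in $\ball(za,\rho)$.

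Let $Q_t$ be the distribution that yields an anchor with probability $\beta/\nu$ and the pusher otherwise. If step $j$ belongs to the attacker, he sends an independent draw from $Q_{\tau_{j-1}}$. This requires no observation of the learner. To comply formally with Axiom~\ref{ax}, a draw outside the current ball is replaced by the current center. With high probability this never happens.

\subsection{Attack Effectiveness}

The plan is self-consistent: the points sent produce the planned center, and recent anchors stay outside the planned ball.

\begin{proposition}\label{prop:plan}
\begin{enumerate}
\item[(a)] The mean $m(t)$ of $Q_t$ satisfies $\nu\int_0^te^{s-t}m(s)\,ds=z(t)a$.
\item[(b)] If $x$ is an anchor for time $s$ and $s\le t\le s+h$, then
\[
\nm{x-z(t)a}^2-\rho(t)^2\ \ge\ \zeta R_0^2(t-s).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The components along $a^\perp$ have mean zero. By \eqref{eq:anchor} and \eqref{eq:pusher},
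\[
\nu m=\Bigl(\nu(1+\kappa)z+(-1)^k\bigl((\nu-\beta)p-\beta l\bigr)\Bigr)a=(z+z')a .
\]
Multiply by $e^{s-t}$ and integrate.

(b) Let $s$ lie in round $k$, and suppose first that $t\le t_{k+1}$. Put $y=z(t)-z(s)$, so that $(-1)^ky=|y|$. Then
\begin{align*}
\nm{x-z(t)a}^2-\rho(t)^2
&=\rho(s)^2-\rho(t)^2-2\kappa z(s)y+2l|y|+y^2\\
&=\Phi(s)-\Phi(t)+2l|y|+(1+\kappa)y^2\\
&=\zeta R_k^2(t-s)+2(l-\lambda R_k)|y|+(1+\kappa)y^2\ \ge\ \zeta R_0^2(t-s).
\end{align*}
If $t>t_{k+1}$, then $[t_{k+1},t]$ lies in the next loading phase. There $z$ is constant and $\rho^2$ decreases at the rate $\zeta R_{k+1}^2\ge\zeta R_0^2$, so the inequality persists.
\end{proof}

\begin{theorem}\label{th:attack}
Take admissible parameters, any $b\in(0,1)$, and any
\[
0\le\gamma<\gamma_0:=\frac{\ln(1+2\lambda\delta\nu)}{2\bigl(\ln\frac{\beta}{\beta-\alpha}+\delta\nu/\sigma\bigr)} .
\]
There are $h$, $\zeta$ and $K$ such that, for every $T$, the following holds with high probability. For all $i$ with $\tau_i\le T$, the attacker's draws up to step $i$ are accepted, and
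\[
\ball(c_i,r_i)\ \supseteq\ \ball\bigl(0,\max\{b,\ e^{\gamma\tau_i}/K\}\bigr).
\]
Moreover, $c_i=z(\tau_i)a+o(1)$ uniformly over these $i$.
\end{theorem}

The proof is in Appendix~\ref{app:attack}. The attack is not tied to one target: it eventually makes the detector accept every point of any given bounded set. It also displaces the center without bound, since the stroke lengths tend to infinity.

\begin{corollary}\label{cor:rates}
The lower bounds of Theorem~\ref{th:main} hold.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:attack}, $\Gamma\ge\gamma_0$ for all admissible parameters.

(a) Let $\nu>\alpha$ and $\theta=(\nu-\alpha)/\nu$. Use the planar variant with $\beta=(\nu+\alpha)/2$, $\delta=1/4$ and $\lambda=\theta/8$. Then $\sigma\ge\nu\theta/8$, so $\delta\nu/\sigma\le2/\theta$. Also $\ln\frac\beta{\beta-\alpha}\le\ln(2/\theta)\le1/\theta$ and $\ln(1+\nu\theta/16)\ge\nu\theta/17$. Hence $\gamma_0\ge\nu\theta^2/102$.

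(b) In the collinear variant $\sigma=\nu-2\beta-2\delta\nu$. If $\nu>2\alpha$, this is positive for $\beta\in(\alpha,\nu/2)$ and small $\delta$.

(c) Let $\delta=(\alpha/\nu)^{1/3}$. We may assume $\delta<1/8$. Use the collinear variant with $\beta=\delta\nu$. Then $\sigma=\nu(1-4\delta)$ and $\ln\frac\beta{\beta-\alpha}=-\ln(1-\delta^2)\le\delta^2/(1-4\delta)$. Since $\ln(1+2\lambda\delta\nu)\ge2\lambda\delta\nu(1-\delta)$,
\[
\gamma_0\ \ge\ \nu\,\frac{(1-2\delta)(1-\delta)(1-4\delta)}{1+\delta}\ \ge\ \nu(1-8\delta).\qedhere
\]
\end{proof}

\section{Bounds on the Attacker's Gain}\label{sec:bounds}

The results of this section hold on events that depend only on $(B_i)$ and $(\epsilon_i)$. They therefore apply even to an attacker who knows all future traffic.

We use the following inequality of \citet[Theorem~3.5]{Pin94}. If $Z_j$ are independent, mean-zero random vectors in a separable Hilbert space and $\nm{Z_j}\le C_j$, then
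\begin{equation}\label{eq:pinelis}
P\Bigl(\bigl\lVert\textstyle\sum_jZ_j\bigr\rVert\ge\xi\Bigr)\le2\exp\Bigl(-\xi^2\big/\bigl(2\textstyle\sum_jC_j^2\bigr)\Bigr).
\end{equation}

\subsection{Security below the Critical Traffic Ratio}

\begin{theorem}\label{th:safe}
Let $\xi>0$ and $N\le\infty$. With probability at least $1-4\sum_{i\le N}e^{-\xi^2/(2\eta_i)}$, the following hold for all attacks and all $i\le N$.
\begin{enumerate}
\item[(a)] If $\nu+\xi\le\alpha$, then $\nm{c_i}\le\dfrac{\nu+2\xi}{1-2\nu-2\xi}$ and $r_i\le1+\nm{c_i}$.
\item[(b)] If $d=1$ and $\nu+4\xi\le2\alpha$, then $|c_i|+r_i\le3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:weights} and \eqref{eq:pinelis}, with the stated probability all $i\le N$ satisfy
\[
\sum_jw_{ij}B_j\le\nu+\xi,\qquad \Bigl\lVert\sum_jw_{ij}(1-B_j)\epsilon_j\Bigr\rVert\le\xi .
\]
On this event we argue by induction on $i$.

(a) Only attack points can be farther than $1+\nm{c_i}$ from $c_i$, and their total weight is at most $\alpha$. Hence $r_i\le1+\nm{c_i}$. Let $D$ be the claimed bound on $\nm{c_i}$. If it holds before step $i$, then every attack point up to step $i$ has norm at most $1+2D$. Therefore $\nm{c_i}\le(\nu+\xi)(1+2D)+\xi=D$.

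(b) If the claim holds before step $i$, then $\mu_i$ is supported in $[-3,3]$. By symmetry assume $c_i\ge0$. We have $c_i\le3\nu+4\xi\le6\alpha<1$. Suppose that $r_i>3-c_i$. By \eqref{eq:quantile}, the points below $2c_i-3$ have a total weight $p>\alpha$. They are attack points because $2c_i-3<-1$, so $p\le\nu+\xi<1/2$. It follows that
\[
c_i\le p(2c_i-3)+3(\nu+\xi-p)+\xi .
\]
This gives $(1-2p)c_i\le3(\nu-2p)+4\xi<-8\xi$, contradicting $c_i\ge0$.
\end{proof}

Below the critical ratio, the average-out learner is thus secure for a number of steps exponential in $n$. For the infinite horizon the series converges and tends to zero with $n$, so the guarantee holds forever. For small $\nu$, the bound in (a) is close to the fixed-radius bound $\nu/(1-\nu)$.

\subsection{Attack Speed above the Critical Traffic Ratio}

\begin{theorem}\label{th:upper}
Let $\gamma>\min\{\nu,\ 150(\nu-\alpha)_+^2/\nu\}$. For every $T$, with high probability, all attacks satisfy
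\[
\nm{c_i}+r_i\le(3+2/\gamma)\,e^{\gamma\tau_i}\qquad\text{whenever }\tau_i\le T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It examines the first step at which the potential exceeds an exponential envelope. At that step, all but a fraction $\theta=(\nu-\alpha)/\nu$ of the attacker's weight must lie outside the ball allowed by the envelope. We show that these outside points cannot have moved the center toward its present position. The remaining points can have moved it by only $O(\nu\theta)$ radii during the last unit of time. Their contribution to the potential is bounded by the product of this distance and their fraction $\theta$, which produces the square.

\subsection{Concluding Remarks}

For the average-out learner, the attacker injects $(1+o(1))\nu n\tau$ points by time $\tau$. By Theorems~\ref{th:attack} and~\ref{th:upper}, the number of injections needed to have a point of norm $D$ accepted is therefore
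\[
\Theta\Bigl(\frac{\nu^2}{(\nu-\alpha)^2}\;n\ln D\Bigr)\qquad(d\ge2,\ \nu>\alpha),
\]
where first $n\to\infty$ and then $D\to\infty$. The implied constants are absolute, and both tend to $1$ as $\alpha/\nu\to0$. A bandwidth limit well above $\alpha$ thus spreads the attack over a longer time but hardly changes the number of points it needs.

\section{False Positive Protection and Other Update Rules}\label{sec:ext}

\subsection{Poisoning Attack under False Positive Constraints}\label{sec:fp}

The protected learner of \citet[Section~6]{KloLas} discards flagged innocuous points and is reset when its false positive rate becomes too high. With a fixed radius this bounds the displacement. It does not stop the ratchet.

\begin{corollary}
In the setting of Theorem~\ref{th:attack}, with high probability the false positive rate never exceeds $P(\nm{\epsilon_1}>b)$ up to time $T$. If the innocuous distribution is supported in $\ball(0,b)$ for some $b<1$, then no point of the stream is flagged at all. In this case the theorem also holds for a learner that discards flagged points and is reset whenever its false positive rate is positive.
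\end{corollary}

\begin{proof}
On the event of Theorem~\ref{th:attack}, every acceptance ball contains $\ball(0,b)$ and every attack point is accepted. Under the support assumption, neither the filter nor the reset is ever triggered, so the two learners pass through the same states.
\end{proof}

A different calibration rule does not help either, as long as it meets the target $\alpha$ on the training data and keeps $r_i\ge1$. Its radius is at least \eqref{eq:radius}, so it accepts the same attack points, and Theorem~\ref{th:attack} applies unchanged. The lower limit on the radius is used only in the first loading phase. Any positive limit will do, with $b$ and $R_0$ chosen below it.

\subsection{Poisoning Attack for the Oldest-out Rule}

A quantile is often computed over a sliding window. In the \emph{oldest-out} learner, $\mu_i$ is uniform on $x_{i-n+1},\dots,x_i$. We take the points $x_j$ with $j\le0$ to be further independent innocuous points and put $\tau_i=i/n$.

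\begin{proposition}
The oldest-out learner has the same critical ratios. Theorem~\ref{th:safe} holds with probability at least $1-4(N+1)e^{-n\xi^2/2}$. If $\nu>2\alpha$, then $\Gamma>0$. If $d\ge2$, then $\Gamma\ge(\nu-\alpha)_+^2/(136\nu)$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{th:safe} applies to $i=0,\dots,N$ with $w_{ij}=1/n$ for $i-n<j\le i$.

For the attack we make three changes to the plan. First, take $h=1$. Second, let stroke $k$ cover the same length at constant speed in time $\lceil\delta_k\nu/\sigma\rceil$, so that $L=1+\lceil\delta\nu/\sigma\rceil$. Then $z$ is linear between consecutive integers. Third, replace $|z'(t)|$ in \eqref{eq:pusher} by $(\lceil t\rceil-t)|z'(t)|$.

The bounds \eqref{eq:planbounds}, the bound on $p$, and Proposition~\ref{prop:plan}(b) are unaffected. The computation in Proposition~\ref{prop:plan}(a) now gives $\nu m(t)=z(\lceil t\rceil)a$. Hence $\nu\int_{(t-1)_+}^tm(s)\,ds=z(t)a$, which is the identity required for a sliding window. The anchors with ages in $[g,1-g]$ have limiting weight $\beta(1-2g)$, and this exceeds $\alpha$ for small $g$.

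With these two substitutions, the proof in Appendix~\ref{app:attack} yields $\Gamma\ge\ln(1+2\lambda\delta\nu)/(2L)$. Now use the parameters of Corollary~\ref{cor:rates}(a) and (b). In case (a), $L\le4/\theta$.
\end{proof}

\section{Discussion and Conclusions}

A guarantee of bounded displacement extends to a recalibrated radius up to the traffic ratio $\alpha$, or $2\alpha$ on the line, and no further. For comparison, Kloft and Laskov report critical ratios between $5.5\%$ and $15.2\%$ for their HTTP exploits at $\alpha=0.001$. With recalibration at the same level, the critical ratio in our model is $0.1\%$, and it suffices for arbitrarily distant targets.

Related effects are known for other learners. \citet{Rub09} poison a PCA-based detector by gradually increasing the injected traffic over successive retraining periods. \citet{Ste17} show that batch outlier removal can become much weaker when its centroids are estimated from poisoned data. \citet{Wan19} analyze centroid filters for online learning, assuming that the attacker cannot alter the filter. Our approximation of a random recursion by a differential equation is the standard one of stochastic approximation \citep{KusYin03}. To our knowledge, the ratchet attack, the critical ratios and the matching rate bounds are new.

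The weakness arises because the center and the radius are fitted by different criteria. Support vector data description \citep{TaxDui04} chooses both to minimize the single objective
\[
r^2+\frac1\alpha\int\bigl(\nm{x-c}^2-r^2\bigr)_+\,d\mu(x).
\]
Learning an accepted point cannot increase this objective at the current solution, and hence cannot increase its minimum. If only accepted points are learned, the radius therefore never exceeds $1$. This rules out inflation, although it does not by itself bound the movement of the center.

Our analysis has several limits. As in the theory of Kloft and Laskov, the attacker may submit any feature vector in the ball; we do not address which vectors correspond to valid inputs. The rates are asymptotic in $n$ for fixed $\alpha$ and $\nu$. The upper bounds of Section~\ref{sec:bounds} assume that innocuous points are always learned. The constants in Theorem~\ref{th:main}(a) have not been optimized, and the exact value of $\Gamma$ remains open.

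\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
$\mu_i,\ c_i,\ r_i$ & training measure, center and radius after step $i$\\
$\eta_i,\ \tau_i,\ w_{ij}$ & step size, time, and weight of $x_j$ in $\mu_i$\\
$\alpha,\ \nu,\ \kappa$ & calibration level, traffic fraction, and $(1-\nu)/\nu$\\
$B_i,\ \epsilon_i$ & attack indicator and innocuous point\\
$\Gamma$ & inflation rate\\
$\beta,\ \sigma,\ h$ & anchor share, relative stroke speed, loading time\\
$R_k,\ t_k$ & scale and starting time of round $k$
\end{tabular}
\end{center}

\section{Auxiliary Material and Proofs}

In both proofs $T$ is fixed, and we consider only steps with $\tau_i\le T$. There are at most $ne^T$ of them. Each sum to which we apply \eqref{eq:pinelis} has $\sum_jC_j^2=O(1/n)$. By a union bound, with high probability all these sums are simultaneously within $n^{-1/4}$ of their expectations.

\subsection{Proof of Theorem~\ref{th:attack}}\label{app:attack}

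Choose $h$ close enough to $\ln\frac\beta{\beta-\alpha}$, and then $\zeta$ small enough, that
\[
\frac{\ln(1-\zeta L+2\lambda\delta\nu)}{2L}>\gamma .
\]
For large $k$, round $k$ lasts $L$ and multiplies $R_k^2$ by $1-\zeta L+2\lambda\delta\nu$. By \eqref{eq:planbounds}, in round $k$,
\[
\rho-|z|\ \ge\ (1-2\delta_k)R_k\ \ge\ \max\{b,\ (1-2\delta)R_k\}.
\]
So there is a constant $K$ with $\rho(t)-|z(t)|\ge\max\{b,e^{\gamma t}/K\}$ for all $t\ge0$.

Consider the process in which all of the attacker's draws are learned, whether or not they are accepted. We show that in this process, with high probability,
\begin{equation}\label{eq:contain}
\ball(c_i,r_i)\supseteq\ball\bigl(z(\tau_i)a,\rho(\tau_i)\bigr)\qquad\text{for all }\tau_i\le T .
\end{equation}
The ball on the right contains the support of $Q_{\tau_i}$. On the event \eqref{eq:contain}, every draw is therefore accepted, the process coincides with the actual one, and the theorem follows.

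In this process the $x_j$ are independent and bounded by a constant that does not depend on $n$. Their means are $\nu m(\tau_{j-1})$. The function $m$ is piecewise Lipschitz with finitely many pieces on $[0,T]$. By \eqref{eq:weights}, \eqref{eq:pinelis} and Proposition~\ref{prop:plan}(a), with high probability and uniformly in $i$,
\begin{equation}\label{eq:center}
c_i=\nu\sum_jw_{ij}\,m(\tau_{j-1})+o(1)=z(\tau_i)a+o(1).
\end{equation}

If $\tau_i<h$, then $\rho(\tau_i)\le R_0<1\le r_i$, and \eqref{eq:contain} follows from \eqref{eq:center}.

Now let $\tau_i\ge h$. By the choice of $h$, there is a $g\in(0,h)$ with $\beta(e^{-g}-e^{-h})>\alpha$. Each step produces an anchor independently with probability $\beta$. By \eqref{eq:weights} and \eqref{eq:pinelis}, with high probability the anchors $x_j$ with $g\le\tau_i-\tau_{j-1}\le h$ have total weight
\[
\beta(e^{-g}-e^{-h})+o(1)>\alpha,
\]
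uniformly in $i$. The function $\rho$ is bounded on $[0,T]$. So by Proposition~\ref{prop:plan}(b), there is a $\xi>0$, independent of $n$ and $i$, such that all these anchors are at distance at least $\rho(\tau_i)+\xi$ from $z(\tau_i)a$. For large $n$, \eqref{eq:center} and \eqref{eq:quantile} give $r_i>\rho(\tau_i)+\xi/2$. Together with \eqref{eq:center}, this implies \eqref{eq:contain}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

In this proof the symbols $z$, $v$ and $\rho$ refer to an arbitrary attack, and $z$ is a vector.

\paragraph{Passing to continuous time.}
Define a clock that runs only during the attacker's steps:
\[
s_i=\frac1\nu\sum_{j\le i}B_j(\tau_j-\tau_{j-1}).
\]
With high probability, all $i$ with $\tau_i\le T$ satisfy
\[
|s_i-\tau_i|\le n^{-1/4},\qquad \Bigl\lVert\sum_jw_{ij}(1-B_j)\epsilon_j\Bigr\rVert\le n^{-1/4}.
\]
Fix such an outcome and any attack. The rest of the proof is deterministic. Every $o(1)$ is bounded by a null sequence that depends only on $T,\nu,\alpha,\gamma$. By Lemma~\ref{lem:apriori}, all points, centers and radii are bounded by $2e^T$.

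Put $x(s)=x_j$ for $s\in(s_{j-1},s_j]$. This interval is nonempty exactly when $B_j=1$. Define
\[
z(t)=\nu\int_0^te^{s-t}x(s)\,ds,\qquad v=x-z,\qquad q=v-\kappa z .
\]
Then, except at finitely many points,
\begin{equation}\label{eq:ode}
z'=\nu v-(1-\nu)z=\nu q .
\end{equation}
If $B_j=1$, then \eqref{eq:weights} gives $w_{ij}=(1+o(1))\,\nu\int_{s_{j-1}}^{s_j}e^{s-s_i}ds$. Consequently $c_i=z(s_i)+o(1)$. Moreover, for every set $S$, the attack points in $S$ have total weight
\begin{equation}\label{eq:mass}
\nu\int_0^{s_i}e^{s-s_i}\,\mathbf 1\{x(s)\in S\}\,ds+o(1)
\end{equation}
in $\mu_i$.

\paragraph{The envelope.}
Let $\Psi(s)=4e^{2\gamma s}$. We claim that for large $n$ and all $i$ with $\tau_i\le T$,
\begin{equation}\label{eq:claim}
r_i^2+\kappa\nm{c_i}^2\le\Psi(s_i).
\end{equation}
For $s\in(s_{j-1},s_j]$ we have $\nm{x(s)-c_{j-1}}\le r_{j-1}$ and $c_{j-1}=z(s)+o(1)$. So if \eqref{eq:claim} holds for all indices below $i$, then
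\begin{equation}\label{eq:past}
\nm{v(s)}^2+\kappa\nm{z(s)}^2<\Psi(s)+\omega\qquad(0<s\le s_i)
\end{equation}
for some $\omega=o(1)$ with $\omega>0$.

The claim implies the theorem. Indeed, it gives $r_i\le2e^{\gamma s_i}$, while \eqref{eq:ode} and \eqref{eq:past} give
\[
\nm{z(s_i)}\le\nu\int_0^{s_i}\nm{v(s)}\,ds\le(2/\gamma)e^{\gamma s_i}+o(1).
\]

The claim holds for $i=0$. Suppose that it first fails at step $i$, and put
\[
t=s_i,\qquad \rho^2=\Psi(t)-\kappa\nm{c_i}^2<r_i^2 .
\]
In each of the two cases below we verify that $\rho^2>0$ and $\rho>1+\nm{c_i}$. Then $\ball(c_i,\rho)$ contains all initial and innocuous points, and \eqref{eq:quantile} implies that
\begin{equation}\label{eq:outside}
\text{the attack points outside $\ball(c_i,\rho)$ have total weight greater than $\alpha$.}
\end{equation}
We derive a contradiction from this.

\paragraph{Case 1: $\gamma>\nu$.}
Let $U=(\Psi+\omega-\kappa\nm z^2)^{1/2}$ on $[0,t]$. By \eqref{eq:past}, $U$ is positive and $\nm v\le U$. Hence
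\[
\kappa z\cdot q=(v-q)\cdot q\le U\nm q-\nm q^2\le U^2-U\nm q .
\]
Put $g=(\gamma-\nu)/2$. Since $U^2\le\Psi+\omega$, for large $n$ we obtain
\[
UU'=\gamma\Psi-\nu\kappa z\cdot q\ \ge\ \gamma\Psi-\nu U^2+U\nm{z'}\ \ge\ gU^2+U\nm{z'} .
\]
Thus $U\ge U(0)\ge2$ and $U'\ge\nm{z'}+g$. Integrating gives
\[
U(t)\ge2+\nm{z(t)},\qquad U(t)\ge\nm{x(s)-z(t)}+g(t-s)\quad(0<s\le t).
\]
We have $\rho=U(t)+o(1)$, so the first inequality yields $\rho>1+\nm{c_i}$. The second shows that $x(s)\in\ball(c_i,\rho)$ whenever $t-s\ge\alpha/2$. By \eqref{eq:mass}, the attack points outside this ball weigh at most $\alpha/2+o(1)$. This contradicts \eqref{eq:outside}.

\paragraph{Case 2: $150\nu\theta^2<\gamma\le\nu$, where $\theta=(\nu-\alpha)_+/\nu$.}
Here $\theta<1/12$. Since $\alpha\le1/8$, it follows that $\gamma\le\nu<1/7$ and $\kappa>6$.

Divide all lengths by $\sqrt{\Psi(t)}\ge2$. In the new units, the original unit ball has radius at most $1/2$, and $\rho^2=1-\kappa\nm{c_i}^2$. Inequality \eqref{eq:past} becomes
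\begin{equation}\label{eq:past2}
\nm{v(s)}^2+\kappa\nm{z(s)}^2\le e^{-2\gamma(t-s)}+o(1).
\end{equation}
By \eqref{eq:ode}, $z(s)=\nu\int_0^se^{-(1-\nu)(s-s')}v(s')\,ds'$. Therefore $\kappa\nm z\le1+o(1)$ and $\nm q\le2+o(1)$ on $(0,t]$. In particular, $\nm{c_i}\le1/6+o(1)$ and $\rho^2\ge5/6-o(1)$. Hence $\rho>1/2+\nm{c_i}$, which implies the required inequality in the original units. So \eqref{eq:outside} holds.

Index the past by the age $u=t-s$, and let
\[
G=[t,\infty)\ \cup\ \{u\in[0,t):\ \nm{x(t-u)-c_i}\le\rho\}.
\]
By \eqref{eq:mass} and \eqref{eq:outside},
\begin{equation}\label{eq:G}
\int_Ge^{-u}\,du\le1-\frac\alpha\nu+o(1)\le\theta+o(1).
\end{equation}
In particular, $t>1$. For $0\le u\le1$, put
\[
y(u)=z(t)-z(t-u),\qquad F(u)=e^{-u}\nm{y(u)}^2,\qquad M=\max_{0\le u\le1}\nm{y(u)} .
\]
With $s=t-u$, equation \eqref{eq:ode} gives $F'(u)=e^{-u}\bigl(2\nu\,q(s)\cdot y-\nm y^2\bigr)$. For $u\in G$ we use the direct estimate
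\begin{equation}\label{eq:inG}
F'(u)\le4\nu Me^{-u}+o(1).
\end{equation}
For $u\notin G$, the identity $x(s)-z(t)=v(s)-y$ shows that
\[
\nm{v(s)-y}^2+\kappa\nm{z(s)+y}^2\ge1-o(1).
\]
Subtracting \eqref{eq:past2} yields $-2\,q(s)\cdot y+(1+\kappa)\nm y^2\ge1-e^{-2\gamma u}-o(1)$. Since $\nu(1+\kappa)=1$, this means that
\begin{equation}\label{eq:offG}
F'(u)\le-\nu e^{-u}\bigl(1-e^{-2\gamma u}\bigr)+o(1)\qquad(u\notin G).
\end{equation}

We integrate these inequalities twice, starting from $F(0)=0$. First we drop the negative term in \eqref{eq:offG}. By \eqref{eq:G} and \eqref{eq:inG}, $F(u)\le4\nu\theta M+o(1)$ on $[0,1]$. Hence $M^2/e\le4\nu\theta M+o(1)$, and so
\[
M\le4e\nu\theta+o(1).
\]
Next we keep the negative term. By concavity and $\gamma<1/7$,
\[
1-e^{-2\gamma u}\ge u(1-e^{-2\gamma})\ge\tfrac{12}7\gamma u\qquad(0\le u\le1).
\]
By \eqref{eq:G}, for large $n$,
\[
\int_{[0,1]\setminus G}ue^{-u}\,du\ \ge\ 1-\frac2e-\theta-o(1)\ \ge\ 0.18 .
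\]
Therefore
\[
0\le F(1)\le4\nu\theta M-0.3\,\nu\gamma+o(1)\le44\nu^2\theta^2-0.3\,\nu\gamma+o(1).
\]
This gives $\gamma\le147\nu\theta^2+o(1)$, which contradicts $\gamma>150\nu\theta^2$ for large $n$. Thus \eqref{eq:claim} holds in both cases. \qed

\end{document}
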